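# Nearly tight semidefinite bounds on the energy-constrained quantum reading capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-constrained quantum reading capacity is the largest rate at which an adaptive reader with limited probe energy can recover classical data stored in a sequence of quantum channels. Singh, Huang, and Wilde recently gave an efficiently computable upper bound based on the Belavkin–Staszewski relative entropy. That bound can exceed the capacity by an arbitrarily large factor. For every finite set of finite-dimensional channels, we construct semidefinite programs that bound the capacity from above and whose infimum never exceeds their bound. We then prove that these programs are nearly tight. Consider $|\mathcal X|\ge2$ channels, a Hamiltonian $H$ with ground energy zero, an energy budget $E>0$, and capacity $R>0$. A program of size polynomial in the dimensions, $|\mathcal X|$, and $\ln(2+1/R)$ overestimates $R$ by a factor of at most a universal constant times $\ln|\mathcal X|+\ln\ln(3+1/R)+\ln(2+\min\{\|H\|/E,1/R\})$. This factor does not depend on the dimensions. The same estimate holds for the non-adaptive capacity, so it also limits the gain from adaptivity. For jointly classical–quantum channels with a Hamiltonian diagonal in the measured basis, the infimum of the programs equals the capacity.

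## I. Introduction

### A. Background and motivation

A memory that is read with quantum probes can be modeled by a set of channels, one for each symbol that a cell can store. Pirandola introduced this model to study optical readout with few photons [Pir11], and the corresponding capacity was defined in [PLG+11]. Probes entangled across cells can raise the rate [LP17]. Das and Wilde gave the general definition, in which the reader may apply any quantum operation between two cells [DW19].

Their converse bounds the capacity by the largest information gain from one cell. It involves ensembles and reference systems of unbounded size, and so it gives no direct method of computation. Singh, Huang, and Wilde [SHW26, Theorem 1] obtained a bound that can be approximated by semidefinite programming and that accounts for an average energy constraint. They used the chain rule for the Belavkin–Staszewski relative entropy [FF21, HLSW26].

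Passing to the Belavkin–Staszewski relative entropy can be costly. For isometric channels the resulting bound does not depend on the energy budget, even when the capacity vanishes with the energy. Without an energy constraint, the bound can be of order $\theta$ when the capacity is of order $\theta^2\ln(1/\theta)$. Section V gives both examples.

The Umegaki relative entropy has its own chain rule, but that rule involves a regularized channel divergence [FFRS20]. For a given pair of channels, Xu and Fang compute this divergence in polynomial time when the dimensions are fixed [XF26]. We seek a bound on reading whose size is polynomial in the dimensions, that includes the energy constraint, and that is provably close to the capacity.

### B. Summary of results

We define semidefinite programs $U_{h,J}$, indexed by a step $h>0$ and a degree $J$. Theorem 1 shows that each of them bounds the adaptive capacity $R_{H,E}$ from above. It also shows that their infimum is at most the bound of [SHW26], with an explicit error at each finite degree.

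Theorem 2 gives a nearly matching lower bound. Normalize the ground energy to zero, and suppose that $E>0$ and $R=R_{H,E}>0$. For $J\ge18\ln(|\mathcal X|(2+1/R))$,

$$
R\le U_{1,J}\le C R\left[\ln|\mathcal X|+\ln\ln\Big(3+\frac1R\Big)+\ln\Big(2+\min\Big\{\frac{\|H\|}{E},\frac1R\Big\}\Big)\right],\tag{1}
$$

where $C$ is a universal constant. For a fixed alphabet and a fixed ratio $\|H\|/E$, the loss is doubly logarithmic in $1/R$. This includes unconstrained reading. Uniformly over all energies, the loss is at most logarithmic.

The lower bound uses only non-adaptive protocols, so it also limits the advantage of adaptivity. Finally, Proposition 1 shows that the infimum of the programs is exact for jointly classical–quantum channels with a diagonal Hamiltonian.

Several ingredients have earlier sources.

- Our variational formula is a dual form of Kosaki's [Kos86], and the related integral representation appears in [LR99].
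- Wang and Yang, building on work of Gour, bound regularized Rényi divergences by splitting a Stinespring isometry into pieces dominated at different rates [WY26, Lemma 3]. We use such a splitting and keep the interference between the pieces.
- The minimax choice of a dilation follows [KSW08].
- Optimizing over dilations, and matching the resulting bounds with GHZ-type probes, are ideas from quantum metrology [FI08, ZJ21].

### C. Paper organization

Section II collects notation and identities, and Section III defines the capacity. Section IV proves the upper and lower bounds and treats classical–quantum channels. Section V works out two examples, and Section VI concludes. Appendix A states the semidefinite program.

## II. Notation and preliminaries

All systems are finite dimensional. Logarithms are natural, so rates are in nats. For numbers or Hermitian operators, $X\lesssim Y$ means $X\le CY$ with a universal constant $C$.

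### A. Quantum states and channels

We write $\operatorname{Re}X=(X+X^\dagger)/2$, and $\|v\|_Q^2=\langle v|Q|v\rangle$ for $Q\ge0$. Identity tensor factors are omitted.

An operator $V:A\to B\otimes F$ is a Stinespring operator of the completely positive map $\operatorname{Tr}_F[V(\cdot)V^\dagger]$. This map is a channel exactly when $V$ is an isometry. Direct sums of Stinespring operators are taken on the environment, so $(V\oplus W)^\dagger(V\oplus W)=V^\dagger V+W^\dagger W$. Two Stinespring operators of the same map are related by a partial isometry between their environments. It can be chosen unitary when the environments have equal dimension.

Define $\underline V:F\to A\otimes B$ by $\langle a,b|\underline V|f\rangle=\langle b,f|V|a\rangle$. The unnormalized Choi operator of the map is $\underline V\,\underline V^\dagger$. For operators $c$ and $Z$ acting on the environment,

$$
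\underline{cV}=\underline V\,c^T,\qquad V^\dagger ZV=\big(\operatorname{Tr}_B[\underline V\,Z^T\underline V^\dagger]\big)^T.\tag{2}
$$

We use three standard results.

- **Factorization** [Pau02, Theorem 8.4, in dual form]. A linear map of diamond norm at most one has the form $\operatorname{Tr}_F[A_1(\cdot)A_2^\dagger]$ with contractions $A_1,A_2$.
- **Fejér–Riesz theorem** [Ros68]. If $\sum_{|d|\le2J}M_dz^d$ is positive semidefinite on $|z|=1$, then it equals $\tilde K(z)^\dagger\tilde K(z)$ there, for some $\tilde K(z)=\sum_{|j|\le J}\tilde K_jz^j$.
- **Minimax theorem** [Sio58]. For a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and supremum can be exchanged.

### B. Quantum relative entropies and their identities

For a state $\rho$ and $\sigma\ge0$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, let $D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma)$. The Holevo information of an ensemble with average $\bar\rho$ is $\chi=\sum_m\pi_mD(\rho_m\|\bar\rho)$. For every $\tau\ge0$ whose support contains that of $\bar\rho$, it satisfies

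$$
\chi\le\sum_m\pi_mD(\rho_m\|\tau)+\operatorname{Tr}\tau-1 .
$$

Choose purifications of $\rho$ and $\sigma$, possibly with different purifying systems, and write their Schmidt decompositions as

$$
\psi=\sum_a\sqrt{p_a}\,e_a\otimes|a\rangle,\qquad\phi=\sum_b\sqrt{q_b}\,f_b\otimes|b\rangle .
$$

Put $o_{ab}=\langle f_b|e_a\rangle$, $\ell_{ab}=\ln(p_a/q_b)$, and $g(u)=1/(1+e^{-u})$. For $t>0$ define

$$
P_t(\rho\|\sigma)=\min_C\big\{\|\psi-C\phi\|^2+t\|C^\dagger\psi\|^2\big\},\tag{3}
$$

where $C$ maps the purifying system of $\phi$ to that of $\psi$.

**Lemma 1.** *The value of (3) does not depend on the purifications. It is attained at*

$$
C=\sum_{a,b}\frac{\sqrt{p_aq_b}\,o_{ab}}{q_b+tp_a}\,|a\rangle\langle b|,\tag{4}
$$

*and*

$$
\int_{-\infty}^TP_{e^u}(\rho\|\sigma)\,du=T+D(\rho\|\sigma)+o(1)\qquad(T\to\infty).\tag{5}
$$

*If $\sigma$ is a state and $0<t<1$, then*

$$
\Theta_t:=\min_C\big\{\|\psi-C\phi\|^2+t\|C^\dagger\psi-\phi\|^2\big\}\le\frac{4D(\rho\|\sigma)}{\ln(1/t)}.\tag{6}
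$$

**Proof.** Compressing $C$ to the Schmidt supports does not increase the objective in (3). The objective then equals

$$
\sum_{a,b}\big(|\sqrt{p_a}\,o_{ab}-\sqrt{q_b}\,C_{ab}|^2+tp_a|C_{ab}|^2\big).
$$

Minimizing each term gives (4) and $P_{e^u}=\sum_{a,b}p_a|o_{ab}|^2g(u+\ell_{ab})$. Equation (5) follows from $\int_{-\infty}^Tg(u+\ell)\,du=T+\ell+o(1)$.

For any $s>0$, rescaling $C$ by $1+s$ shows that $\Theta_s=(1+s)^2P_s-s(1+s)$. Hence

$$
D(\rho\|\sigma)=\int_0^\infty\frac{\Theta_s\,ds}{s(1+s)^2},\qquad\Theta_s=\sum_{a,b}|o_{ab}|^2\,\frac{s(p_a-q_b)^2}{q_b+sp_a}.
$$

The last sum runs over complete eigenbases, with $0/0=0$. Thus $\Theta_s$ is nonnegative and nondecreasing in $s$. Restricting the integral to $[t,1]$ proves (6). ∎

## III. Reading capacity of channels

We use the model of [DW19, SHW26]. Let $\{\mathcal N^x_{A\to B}\}_{x\in\mathcal X}$ be a finite set of channels with Choi operators $\Gamma^x$, where $|\mathcal X|\ge2$. A message is stored as a word $(x_1,\dots,x_n)$. The reader uses $\mathcal N^{x_1},\dots,\mathcal N^{x_n}$ once each, keeps a quantum memory of any size, applies arbitrary channels between uses, and finally measures.

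We shift the Hamiltonian so that $H\ge0$ has smallest eigenvalue zero. A protocol has energy at most $E\ge0$ if, for every message, its probe states satisfy $\frac1n\sum_i\operatorname{Tr}H\rho_{A_i}\le E$. Unconstrained reading is the case $H=0$.

**Definition 1.** The capacity $R_{H,E}$ is the supremum of the rates achieved, for all large $n$ and with vanishing maximal error, by protocols of energy at most $E$. The non-adaptive capacity $R^{\rm na}_{H,E}$ is defined in the same way for protocols that prepare all probes in advance, in an arbitrary joint state with the memory.

By time sharing, $R^{\rm na}_{H,E}$ is concave in $E$. It is also nondecreasing in $E$.

Let $\widehat D_{\rm op}(X,Y)=X^{1/2}\ln(X^{1/2}Y^{-1}X^{1/2})X^{1/2}$, defined when $\operatorname{supp}X\subseteq\operatorname{supp}Y$. Theorem 1 of [SHW26] states that $R_{H,E}\le\widehat U$, where

$$
\widehat U=\inf\Big\{\lambda+\mu E:\ \big(\operatorname{Tr}_B\widehat D_{\rm op}(\Gamma^x,\Gamma^{\mathcal S})\big)^T\le\lambda I+\mu H\ \ \forall x\Big\}.\tag{7}
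$$

The infimum is over channels $\mathcal S$, real $\lambda$, and $\mu\ge0$.

## IV. Semidefinite bounds on the energy-constrained reading capacity

### A. Upper bound on the energy-constrained reading capacity

Fix $h>0$ and an integer $J\ge1$. Define

$$
w_{jk}=\int_0^\infty\frac{dt}{(1+te^{jh})(1+te^{kh})}=\frac{(j-k)h}{e^{jh}-e^{kh}},\qquad\vartheta(y)=\frac y2\coth\frac y2,\tag{8}
$$

with $w_{jj}=e^{-jh}$ and $\vartheta(0)=1$.

**Definition 2.** A *certificate* of step $h$ and degree $J$ consists of

- Stinespring isometries $V_x:A\to B\otimes F$ of the channels $\mathcal N^x$;
- an operator $W:A\to B\otimes F'$;
- operators $c_{x,j}:F'\to F$ for $|j|\le J$;
- a trigonometric polynomial $M(z)=\sum_{|d|\le2J}M_dz^d$ whose coefficients act on $A$.

The polynomials $K_x(z)=\sum_jz^jc_{x,j}W$ must satisfy

$$
K_x(1)=V_x,\qquad M(1)=I,\qquad K_x(z)^\dagger K_x(z)\le M(z)\quad(|z|=1).\tag{9}
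$$

The *cost operators* of the certificate are

$$
\Omega_x=h\operatorname{Re}\big[V_x^\dagger K_x'(1)\big]+\sum_{j,k}w_{jk}V_x^\dagger c_{x,j}c_{x,k}^\dagger V_x-\sum_d\vartheta(dh)M_d+W^\dagger W-I.\tag{10}
$$

The operators $W$ and $M_d$ are common to all letters $x$. We set

$$
U_{h,J}=\inf\{\lambda+\mu E:\ \Omega_x\le\lambda I+\mu H\ \ \forall x\},\qquad U=\inf_{h,J}U_{h,J},\tag{11}
$$

where the first infimum is over certificates, real $\lambda$, and $\mu\ge0$. Appendix A shows that $U_{h,J}$ is the value of a semidefinite program of size polynomial in $\dim A$, $\dim B$, $|\mathcal X|$, and $J$.

**Theorem 1.** *For every finite set of finite-dimensional channels and all $h$ and $J$,*

$$
R_{H,E}\le U_{h,J}.
$$

*If $h\le1$ and $Jh\ge\ln(2|\mathcal X|)$, then*

$$
U_{h,J}\le\widehat U+\frac{h^2}4+3|\mathcal X|e^{-Jh}.\tag{12}
$$

*In particular, $R_{H,E}\le U\le\widehat U$.*

**Proof.** Fix a certificate. Let $\{\pi_m,\rho_m\}$ be an ensemble on $RA$ with all $\pi_m>0$, and assign a letter $x(m)$ to each $m$. Let $\chi_{\rm in}$ be its Holevo information, and let $\chi_{\rm out}$ be that of the states $\mathcal N^{x(m)}(\rho_m)$. We first show that

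$$
\chi_{\rm out}\le\chi_{\rm in}+\sum_m\pi_m\operatorname{Tr}[\rho_m\Omega_{x(m)}].\tag{13}
$$

Put $\sigma=\sum_m\pi_m\rho_m$ and $\tau=\operatorname{Tr}_{F'}W\sigma W^\dagger$. Fix $m$ and suppress the indices $m$ and $x$. Since $V=(\sum_jc_j)W$ and $\rho\le\sigma/\pi_m$, the support of $\mathcal N(\rho)$ lies in that of $\tau$.

Use the notation of Lemma 1 for the pair $(\rho,\sigma)$, and let $C(u)$ be the operator (4) at $t=e^u$. Define

$$
\begin{aligned}
\xi(u)&=\psi-C(u)\phi=\sum_{a,b}\sqrt{p_a}\,o_{ab}\,g(u+\ell_{ab})\,f_b\otimes|a\rangle,\\
\zeta(u)&=C(u)^\dagger\psi=\sum_{a,b}\frac{p_a\sqrt{q_b}\,\bar o_{ab}}{q_b+e^up_a}\,e_a\otimes|b\rangle .
\end{aligned}
$$

The vectors $V\psi$ and $W\phi$ purify $\mathcal N(\rho)$ and $\tau$. In (3), take the trial operator $\sum_jC(u+jh)\otimes c_j$. With $K_j=c_jW$, this gives

$$
P_{e^u}(\mathcal N(\rho)\|\tau)\le\Big\|\sum_jK_j\,\xi(u+jh)\Big\|^2+e^u\Big\|\sum_jc_j^\dagger V\zeta(u+jh)\Big\|^2.\tag{14}
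$$

*The second term of (14).* Tracing out the purifying system, we have

$$
\int_{\mathbb R}e^u\operatorname{Tr}_{\rm pur}|\zeta(u+kh)\rangle\langle\zeta(u+jh)|\,du=w_{jk}\,\rho.\tag{15}
$$

Indeed, after substituting $e^u=q_bs$ in the $b$th summand, the $(a,a')$ entry of the left side is

$$
\sum_b\bar o_{ab}o_{a'b}\int_0^\infty\frac{p_ap_{a'}\,ds}{(1+se^{kh}p_a)(1+se^{jh}p_{a'})}=\delta_{aa'}\,p_aw_{jk}.
$$

The second term of (14) therefore integrates to $\sum_{j,k}w_{jk}\operatorname{Tr}[\rho V^\dagger c_jc_k^\dagger V]$.

*The first term of (14).* By the Fejér–Riesz theorem, $M=K^\dagger K+\tilde K^\dagger\tilde K$ on the unit circle. Condition (9) forces $\tilde K(1)=0$. The operators $G_{jk}=K_j^\dagger K_k+\tilde K_j^\dagger\tilde K_k$ thus satisfy

$$
\sum_{k-j=d}G_{jk}=M_d,\qquad\sum_{j,k}\frac{j+k}2\,G_{jk}=\operatorname{Re}[V^\dagger K'(1)].
$$

The first term of (14) is at most $\sum_{j,k}\langle\xi(u+jh)|G_{jk}|\xi(u+kh)\rangle$. Integrate this up to $T$, and shift the variable in the $(j,k)$ term by $(j+k)h/2$. The vector $\xi(u)$ decays exponentially at $-\infty$ and tends to $\psi$ at $+\infty$. The integral is therefore

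$$
\sum_d\int_{-\infty}^T\big\langle\xi(u-\tfrac{dh}2)\big|M_d\big|\xi(u+\tfrac{dh}2)\big\rangle\,du+h\operatorname{Tr}\big[\rho\operatorname{Re}[V^\dagger K'(1)]\big]+o(1).\tag{16}
$$

Direct integration gives

$$
\int_{-\infty}^Tg(u+\alpha)g(u+\beta)\,du=T+\frac{\alpha+\beta}2-\vartheta(\alpha-\beta)+o(1).
$$

Up to $o(1)$, the sum over $d$ in (16) is thus

$$
\sum_{d,a,b,b'}p_a\,o_{ab}\bar o_{ab'}\langle f_{b'}|M_d|f_b\rangle\left[T+\frac{\ell_{ab}+\ell_{ab'}}2-\vartheta\Big(dh+\ln\frac{q_{b'}}{q_b}\Big)\right].
$$

The first two terms in the bracket do not depend on $d$. Since $\sum_dM_d=I$, they contribute $T+D(\rho\|\sigma)$.

The third term does not depend on $a$, and $\sum_ap_ao_{ab}\bar o_{ab'}=\langle f_b|\rho_m|f_{b'}\rangle$. The average of this number over $m$ is $q_b\delta_{bb'}$. Because $M_d$ is the same for all letters, the third term contributes $-\sum_d\vartheta(dh)\operatorname{Tr}\sigma M_d$ on average.

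Now apply (5) to the left side of (14), average over $m$, and let $T\to\infty$. We obtain

$$
\sum_m\pi_mD\big(\mathcal N^{x(m)}(\rho_m)\|\tau\big)\le\chi_{\rm in}+\sum_m\pi_m\operatorname{Tr}\big[\rho_m(\Omega_{x(m)}-W^\dagger W+I)\big].
$$

Adding $\operatorname{Tr}\tau-1=\operatorname{Tr}\sigma(W^\dagger W-I)$ proves (13).

*The converse.* Consider a protocol with message set $\mathcal M$, error at most $\varepsilon$, and a uniformly distributed message. The Holevo information of the reader's state starts at zero, and the reader's operations do not increase it. If $\Omega_x\le\lambda I+\mu H$ for all $x$, then (13) bounds its final value by $n(\lambda+\mu E)$. Holevo's bound and Fano's inequality give

$$
(1-\varepsilon)\ln|\mathcal M|\le n(\lambda+\mu E)+\ln2 .
$$

Hence $R_{H,E}\le U_{h,J}$.

*Comparison with (7).* Take a feasible point $(\mathcal S,\lambda,\mu)$ of (7). Put $\epsilon=|\mathcal X|e^{-Jh}\le1/2$ and

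$$
\Gamma=(1-\epsilon)\Gamma^{\mathcal S}+\frac\epsilon{|\mathcal X|}\sum_x\Gamma^x .
$$

By operator monotonicity of the logarithm, $(\Gamma,\lambda+2\epsilon,\mu)$ is also feasible. Choose $\underline W=\Gamma^{1/2}$ and $\underline{V_x}=(\Gamma^x)^{1/2}$, and for each $x$ put $c^T=\Gamma^{-1/2}(\Gamma^x)^{1/2}$. Then $W$ is an isometry, $V_x=cW$, and $cc^\dagger\le e^{Jh}I$. By (2),

$$
V_x^\dagger\ln(cc^\dagger)V_x=\big(\operatorname{Tr}_B\widehat D_{\rm op}(\Gamma^x,\Gamma)\big)^T .
$$

Assign each nonzero eigenvalue $r$ of $cc^\dagger$ to an integer $j\in[-J,J]$ nearest to $(\ln r)/h$. Let $\Pi_j$ be the resulting spectral projectors, and set $c_{x,j}=\Pi_jc$. The operator $K_x(z)=\sum_jz^j\Pi_jV_x$ is an isometry on the unit circle, so we may take $M=I$.

The cost is obtained by applying the function $r\mapsto jh+re^{-jh}-1$ to $cc^\dagger$ and compressing by $V_x$. This function exceeds $\ln r$ by $e^y-1-y$, where $y=\ln r-jh$. The excess is at most $h^2/4$ if $r\ge e^{-Jh}$, and at most $e^{-Jh}/r$ otherwise. Finally, $V_x^\dagger(cc^\dagger)^{-1}V_x\le W^\dagger W=I$. Thus

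$$
\Omega_x\le\big(\lambda+2\epsilon+h^2/4+e^{-Jh}\big)I+\mu H,
$$

which proves (12). ∎

**Remark 1.** The certificates that reproduce (7) use only the spectral decomposition of one operator on the environment. Definition 2 allows arbitrary decompositions, and the next subsection relies on this freedom. Since (13) bounds the information gain considered in [DW19], our programs are computable relaxations of that converse.

### B. Lower bound on the energy-constrained reading capacity

We now show that if non-adaptive protocols achieve only a small rate, then a certificate of small cost exists.

**Theorem 2.** *There is a universal constant $C$ with the following property. Consider any finite set of finite-dimensional channels, any $E>0$, and any $\gamma>0$ with $\gamma\ge R^{\rm na}_{H,E}$. Put*

$$
\Lambda=2+\min\{\|H\|/E,\ 1/\gamma\}.
$$

*Then, for every $J\ge18\ln(|\mathcal X|(2+1/\gamma))$,*

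$$
U_{1,J}\le C\gamma\big[\ln|\mathcal X|+\ln\Lambda+\ln\ln(3+1/\gamma)\big].\tag{17}
$$

The choice $\gamma=R_{H,E}$ gives (1). Conversely, if the value of the program violates (17) for some $\gamma$, then the rate $\gamma$ is achievable without adaptivity.

The proof uses two lemmas about a pair of channels $\mathcal N^0,\mathcal N^1$. We say that an operator $Q>0$ on $A$ *bounds the pair* if, for every $k$ and every state $\Psi$ on $RA^k$,

$$
\chi\big((\mathcal N^0)^{\otimes k}(\Psi),(\mathcal N^1)^{\otimes k}(\Psi)\big)\le\sum_{i=1}^k\operatorname{Tr}Q\Psi_{A_i}.\tag{18}
$$

Here the two outputs are equiprobable. The first lemma aligns the dilations of such a pair.

**Lemma 2.** *If $Q$ bounds the pair, then the two channels have Stinespring isometries $V_0,V_1$ with a common environment such that*

$$
|\langle v|(I-V_0^\dagger V_1)|u\rangle|\le224\,\|v\|_Q\|u\|_Q\qquad\text{for all }u,v.\tag{19}
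$$

*In particular, $\Delta=V_0-V_1$ satisfies $\Delta^\dagger\Delta\le448\,Q$.*

**Proof.** We first show that complex numbers $\xi_0,\xi_1$ of modulus at most one satisfy

$$
\Big|\frac{1+i}2\xi_0+\frac{1-i}2\xi_1\Big|^2\le1+8\sup_{k\ge1}\frac{|\xi_0^k-\xi_1^k|^2}k.\tag{20}
$$

We may assume that the left side exceeds one, so neither number is zero. Let $r$ be the larger modulus, and let $\theta\in[0,\pi]$ be the angle between the numbers. The left side is at most $r^2(1+\sin\theta)$. Hence $\theta>0$ and $r^2\ge\max\{1/2,e^{-\theta}\}$, and it suffices to show that the supremum is at least $(\sin\theta)/8$.

If $\theta\ge\pi/2$, then $|\xi_0-\xi_1|^2\ge r^2\ge1/2$. Otherwise, choose $k$ with $\varphi=k\theta\in[\pi/4,\pi/2]$. Then

$$
\frac{|\xi_0^k-\xi_1^k|^2}k\ge\frac{r^{2k}\sin^2\varphi}k\ge\frac4{\pi^2}\varphi e^{-\varphi}\,\theta\ge\frac\theta8 .
$$

This proves (20).

Take unit vectors $a,b$ on $RA$ and a contraction $O$ on $RB$, and put $\xi_y=\operatorname{Tr}[O\mathcal N^y(|a\rangle\langle b|)]$. Probe $k$ cells with $(|0\rangle a^{\otimes k}+|1\rangle b^{\otimes k})/\sqrt2$, and call the outputs $\rho_0,\rho_1$. For any phase $\alpha$, the observable $e^{i\alpha}|1\rangle\langle0|\otimes O^{\otimes k}+\text{h.c.}$ has norm at most one and expectation $\operatorname{Re}(e^{i\alpha}\xi_y^k)$. Pinsker's inequality and (18) give

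$$
\tfrac18|\xi_0^k-\xi_1^k|^2\le\tfrac18\|\rho_0-\rho_1\|_1^2\le\chi\le\tfrac k2\big(\|a\|_Q^2+\|b\|_Q^2\big).
$$

Let $\Phi=\frac{1+i}2\mathcal N^0+\frac{1-i}2\mathcal N^1$ and $Q'=32Q$. By (20),

$$
\|\Phi(|a\rangle\langle b|)\|_1^2\le1+\|a\|_{Q'}^2+\|b\|_{Q'}^2\le\|a\|_{I+Q'}^2\|b\|_{I+Q'}^2 .
$$

Thus $X\mapsto\Phi((I+Q')^{-1/2}X(I+Q')^{-1/2})$ has diamond norm at most one. The factorization theorem yields

$$
\Phi=\operatorname{Tr}_F[A_1(\cdot)A_2^\dagger],\qquad A_1^\dagger A_1\le I+Q',\qquad A_2^\dagger A_2\le I+Q'.
$$

Since $\Phi$ preserves the trace, $A_2^\dagger A_1=I$. Define

$$
W_0=\tfrac{1-i}2A_1+\tfrac{1+i}2A_2,\qquad W_1=\tfrac{1+i}2A_1+\tfrac{1-i}2A_2,\qquad Z=\tfrac1{\sqrt2}(A_1-A_2).
$$

Taking adjoints shows that $\operatorname{Tr}_F[A_2(\cdot)A_1^\dagger]=\frac{1-i}2\mathcal N^0+\frac{1+i}2\mathcal N^1$. Expanding then gives

$$
\operatorname{Tr}_F[W_y(\cdot)W_y^\dagger]=\mathcal N^y+\operatorname{Tr}_F[Z(\cdot)Z^\dagger],\qquad W_1-W_0=i\sqrt2\,Z,
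$$

$$
Z^\dagger Z=\tfrac12(A_1^\dagger A_1+A_2^\dagger A_2)-I\le Q',\qquad W_0^\dagger W_1=I+\tfrac i2(A_1^\dagger A_1-A_2^\dagger A_2).
$$

The operators $A_1^\dagger A_1-I$ and $A_2^\dagger A_2-I$ are at most $Q'$ and have nonnegative sum. Each therefore lies between $-Q'$ and $Q'$. It follows that $|\langle v|(W_0^\dagger W_1-I)|u\rangle|\le\|v\|_{Q'}\|u\|_{Q'}$.

After enlarging $F$, the operator $W_y$ is related by a unitary on $F$ to the direct sum of $Z$ and a Stinespring isometry of $\mathcal N^y$. So there is a projector $\Pi_y$ on $F$ such that $Z_y=\Pi_yW_y$ satisfies $Z_y^\dagger Z_y=Z^\dagger Z$, and $V_y=W_y-Z_y$ is a Stinespring isometry of $\mathcal N^y$. Now

$$
V_0^\dagger V_1=W_0^\dagger W_1-Z_0^\dagger W_1-W_0^\dagger Z_1+Z_0^\dagger Z_1 .
$$

We have $Z_0^\dagger W_1=Z_0^\dagger Z_0+i\sqrt2\,Z_0^\dagger Z$, and $W_0^\dagger Z_1$ has a similar expansion. The matrix elements of $V_0^\dagger V_1-I$ are thus bounded by $(4+2\sqrt2)\|v\|_{Q'}\|u\|_{Q'}$. This proves (19). The last claim follows from $\Delta^\dagger\Delta=2\operatorname{Re}(I-V_0^\dagger V_1)$. ∎

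The second lemma reduces the squared distance between the dilations by a factor $L$, using corrections that act only on the environment. The price is exponential in $L$, and the weights $w_{jk}$ will absorb it.

**Lemma 3.** *Suppose that $Q$ bounds the pair, that $\gamma I\le Q\le\kappa\gamma I$, and that $V_0,V_1$ satisfy (19). Let $L\ge1$ satisfy $\kappa\gamma\le e^{-L}$. Then there are operators $a_0,a_1$ on $F$ such that $Y=\Delta-a_0V_0-a_1V_1$ obeys*

$$
Y^\dagger Y\lesssim\frac QL,\qquad\|a_y^\dagger V_0\|^2\lesssim\kappa\gamma e^L\quad(y=0,1),\qquad\|V_0^\dagger Y\|\lesssim\kappa^2\gamma e^L.\tag{21}
$$

**Proof.** Put $t=e^{-L}$ and $k=\lfloor t/(\kappa\gamma)\rfloor\ge1$.

*Step 1: operators on $k$ environments.* For operators $C_0,C_1$ on $F^{\otimes k}$ and a pure probe $\Psi$ on $RA^k$, define

$$
\Xi=\big(C_0V_0^{\otimes k}+C_1V_1^{\otimes k}-2V_0^{\otimes k}\big)\Psi,\qquad\Xi_y=\big(C_y^\dagger V_0^{\otimes k}-V_y^{\otimes k}\big)\Psi .
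$$

Apply (6) to the first output and the average of the two outputs. Purify the average by $2^{-1/2}(V_0^{\otimes k}\Psi\oplus V_1^{\otimes k}\Psi)$, and write $C=2^{-1/2}(C_0,C_1)$. The relative entropy in (6) is at most $2\chi$, so (18) gives

$$
\min_{C_0,C_1}\Big\{\tfrac14\|\Xi\|^2+\tfrac t2\sum_y\|\Xi_y\|^2\Big\}\le\frac8L\sum_i\operatorname{Tr}Q\Psi_{A_i}.
$$

The objective is convex in $(C_0,C_1)$ and linear in the marginal of $\Psi$ on $A^k$. Since $Q>0$, the minimax theorem gives one pair $(C_0,C_1)$ that satisfies this bound for every $\Psi$, with $9$ in place of $8$. By convexity, we may average this pair over permutations of the $k$ factors.

*Step 2: reduction to one environment for a given input.* Let $\rho$ be a state on $A$ with purification $\phi$. Put $\phi_y=V_y\phi$ and $q=\operatorname{Tr}\rho Q$, and take $\Psi=\phi^{\otimes k}$. Step 1 gives

$$
\|\Xi\|^2\le\frac{36kq}L,\qquad\|\Xi_y\|^2\le\frac{18kq}{tL}\le\frac{18}L.\tag{22}
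$$

Taking inner products on the last $k-1$ factors, define

$$
c_y=\langle\phi_0^{\otimes(k-1)}|C_y|\phi_y^{\otimes(k-1)}\rangle,\qquad\alpha_y=\langle\phi_0|c_y|\phi_y\rangle,\qquad a_y(\rho)=c_y-\alpha_yI .
$$

Here $c_y$ acts on $F$, and all three quantities are polynomials in $\rho$. Since $\bar\alpha_y-1=\langle\phi_y^{\otimes k}|\Xi_y\rangle$, we have $|\alpha_y-1|^2\le18/L$.

For any permutation-invariant vector $\Upsilon$ and any unit vector $\varphi$,

$$
k\big\|(I-|\varphi\rangle\langle\varphi|)\langle\varphi^{\otimes(k-1)}|\Upsilon\rangle\big\|^2\le\|\Upsilon\|^2 .
$$

This holds because the $k$ components with exactly one factor orthogonal to $\varphi$ are mutually orthogonal, as in the Efron–Stein decomposition [ES81]. Apply it to $(\Xi,\phi_0)$ and to $(\Xi_y,\phi_y)$. By (22), the vectors

$$
\eta=\sum_y(c_y\phi_y-\alpha_y\phi_0),\qquad\eta_y=c_y^\dagger\phi_0-\bar\alpha_y\phi_y
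$$

satisfy $\|\eta\|^2\le36q/L$ and $\|\eta_y\|^2\le18q/(tL)$.

For a pair $a=(a_0,a_1)$, write

$$
Y(a)=\Delta-a_0V_0-a_1V_1,\qquad\Sigma(a)=L\,Y(a)^\dagger Y(a)+t\sum_yV_0^\dagger a_ya_y^\dagger V_0 .
$$

At $a=a(\rho)$ we have

$$
Y(a)\phi=(1-\alpha_1)\Delta\phi-\eta,\qquad a_y^\dagger\phi_0=\eta_y-\bar\alpha_y(\phi_0-\phi_y).
$$

Since $\|\Delta\phi\|^2\lesssim q$, it follows that

$$
\operatorname{Tr}[\rho\,\Sigma(a(\rho))]\lesssim\operatorname{Tr}\rho Q.\tag{23}
$$

We also have

$$
V_0^\dagger Y(a(\rho))=(1-\alpha_1)V_0^\dagger\Delta-\nabla(\rho),\qquad\nabla(\rho):=\sum_y\big(V_0^\dagger c_yV_y-\alpha_yI\big).\tag{24}
$$

The operator $\nabla$ is a gradient. The function $\alpha=\alpha_0+\alpha_1$ is bounded on states by a universal constant, and

$$
\alpha(\rho)=\sum_y\operatorname{Tr}\big[\rho^{\otimes k}(V_0^{\otimes k})^\dagger C_yV_y^{\otimes k}\big].
$$

By permutation invariance, for nonzero $X\ge0$ the derivative in a Hermitian direction $\delta$ is

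$$
\partial_\delta\,\alpha\Big(\frac X{\operatorname{Tr}X}\Big)=\frac k{\operatorname{Tr}X}\operatorname{Tr}\Big[\delta\,\nabla\Big(\frac X{\operatorname{Tr}X}\Big)\Big].\tag{25}
$$

*Step 3: averaging over inputs.* Consider the payoff

$$
\operatorname{Tr}[X\Sigma(a)]+\frac t\kappa\operatorname{Re}\operatorname{Tr}[\delta\,V_0^\dagger Y(a)],\tag{26}
$$

where $X\ge0$ satisfies $\operatorname{Tr}XQ=1$, and $\delta$ is any operator with $\|\delta\|_1\le1/(\kappa\gamma)$. It is convex in $a$ and linear in $(X,\delta)$.

Given $(X,\delta)$, write $\delta=\delta_1+i\delta_2$ with Hermitian $\delta_1,\delta_2$. For $\theta\in[-1,1]^2$, put

$$
X_\theta=X+|\delta_1|+|\delta_2|+\theta_1\delta_1+\theta_2\delta_2,\qquad\rho_\theta=X_\theta/\operatorname{Tr}X_\theta .
$$

Then $X_\theta\ge X$, $\operatorname{Tr}X_\theta Q\le5$, and $\operatorname{Tr}X_\theta\le5/\gamma$. Let $\mathbb E$ denote the average over $\theta$ with density proportional to $1/\operatorname{Tr}X_\theta$, and choose $a=\mathbb E\,a(\rho_\theta)$. Convexity and (23) give

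$$
\operatorname{Tr}[X\Sigma(a)]\le\mathbb E\operatorname{Tr}[X_\theta\Sigma(a(\rho_\theta))]\lesssim1 .
$$

Integrating (25) over the square gives, for $l=1,2$,

$$
\big|\mathbb E\operatorname{Tr}[\delta_l\nabla(\rho_\theta)]\big|\le\frac{5\sup|\alpha|}{k\gamma}\lesssim\frac\kappa t .
$$

Moreover, $\|V_0^\dagger\Delta\|\le224\kappa\gamma$ by (19). In view of (24), the payoff (26) is at most a universal constant.

By the minimax theorem, a single pair $a$ keeps (26) below a universal constant for every $(X,\delta)$. Taking $\delta=0$ gives $\Sigma(a)\lesssim Q$, and hence the first two bounds in (21). Since $\Sigma(a)\ge0$, optimizing over $\delta$ gives the third. ∎

**Proof of Theorem 2.** By concavity, there are $\lambda,\mu\ge0$ such that $R^{\rm na}_{H,E'}\le\lambda+\mu E'$ for all $E'\ge0$, with equality at $E'=E$. Put

$$
Q=(\lambda+\gamma)I+\mu H,\qquad\kappa=2+\|H\|/E .
$$

Then $\gamma I\le Q\le\kappa\gamma I$ and $\lambda+\gamma+\mu E\le2\gamma$.

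Suppose that the encoder repeats one of two letters on each block of $k$ cells, and that the reader probes every block with $\Psi$. The classical–quantum coding theorem [Hol98, SW97] achieves the rate $\chi/k$ at energy $\frac1k\sum_i\operatorname{Tr}H\Psi_{A_i}$. Hence $Q$ bounds every pair of channels in the set.

Fix a letter $*$ and apply Lemma 2 to each pair $(\mathcal N^x,\mathcal N^*)$ with $x\ne*$. After embedding the environments in a common $F$ and applying unitaries, we may assume that the isometry $V_*$ is the same for all pairs. Put $\Delta_x=V_x-V_*$ and $\beta_{x,0}=V_x^\dagger\Delta_x$. Lemma 2 gives

$$
\Delta_x^\dagger\Delta_x\lesssim Q,\qquad|\langle v|\beta_{x,0}|v\rangle|\lesssim\|v\|_Q^2,\qquad\beta_{x,0}^\dagger\beta_{x,0}\lesssim\min\{1,\kappa\gamma\}\,Q\le\Lambda\gamma Q.\tag{27}
$$

*The scales.* Let $b=\lceil8\ln(|\mathcal X|\Lambda)\rceil$ and $n_i=2^ib$. Let $m\ge0$ be the least integer with $n_{m+1}\ge2\ln(|\mathcal X|/\gamma)$. Then

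$$
m\lesssim\ln\ln(3+1/\gamma),\qquad n_{m+1}\le\max\{2b,\ 4\ln(|\mathcal X|/\gamma)\}\le J .
$$

If $m\ge1$, then $b<\ln(|\mathcal X|/\gamma)$. In that case $\Lambda<1/\gamma$, and so $\Lambda=\kappa$. For $1\le i\le m$, put $L_i=n_i/16$. We have

$$
L_i\ge1,\qquad|\mathcal X|\kappa\le e^{L_i},\qquad\kappa\gamma<\kappa|\mathcal X|e^{-n_i/2}\le e^{-7L_i}.\tag{28}
$$

Lemma 3 therefore applies to $(V_x,V_*)$ with $L=L_i$. Call the resulting operators $a_0^{x,i}$, $a_1^{x,i}$, and $Y_{x,i}$. For $x=*$ we take them to be zero. Put

$$
\beta_{x,i}=V_x^\dagger Y_{x,i},\qquad Y_{x,i}^\perp=(I-V_xV_x^\dagger)Y_{x,i},\qquad\Delta_x^\perp=(I-V_xV_x^\dagger)\Delta_x .
$$

*The operator $W$.* Let $\nu_0=\Lambda\gamma$, and let $\nu_i=\kappa^4e^{2L_i}\gamma$ for $1\le i\le m$. Define

$$
W=V_*\oplus|\mathcal X|^{-1/2}\bigoplus_x\Big(\Delta_x\oplus\bigoplus_{i=0}^m\nu_i^{-1/2}V_x\beta_{x,i}\Big).
$$

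By (21) and (27),

$$
W^\dagger W-I\lesssim(m+1)Q.\tag{29}
$$

*The operators $c_{x,j}$.* Fix $x$ and suppress it from the notation. The space $F'$ is a direct sum of copies of $F$. Let $\pi_*$, $\pi_\Delta$, and $\pi_i$ be the coordinate maps onto the copies that carry $V_*$, $\Delta_x$, and $V_x\beta_{x,i}$. For integers $j\ge0$, define $s_j:F'\to F$ by the following table.

| Range of $j$ | $s_j$ | $V-s_jW$ |
|---|---|---|
| $0\le j<b$ | $\pi_*$ | $\Delta^\perp+V\beta_0$ |
| $b\le j<2b$ | $\pi_*+2\sqrt{\lvert\mathcal X\rvert\nu_0}\,\pi_0$ | $\Delta^\perp-V\beta_0$ |
| $n_i\le j<n_{i+1}$, $1\le i\le m$ | $(I+a_0^i+a_1^i)\pi_*+\sqrt{\lvert\mathcal X\rvert}\,a_0^i\pi_\Delta+\sqrt{\lvert\mathcal X\rvert\nu_i}\,\pi_i$ | $Y_i^\perp$ |
| $j\ge n_{m+1}$ | $\pi_*+\sqrt{\lvert\mathcal X\rvert}\,\pi_\Delta$ | $0$ |

Set $s_j=0$ for $j<0$ and $c_j=s_j-s_{j-1}$. Then $K(z)=V+(z-1)\sum_{j\ge0}z^j(V-s_jW)$. Summing each range gives

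$$
K(z)=V\big[I-(z^b-1)^2\beta_0\big]+(z^{2b}-1)\Delta^\perp+\sum_{i=1}^mz^{n_i}(z^{n_i}-1)Y_i^\perp.\tag{30}
$$

In particular, $K(1)=V$ and $V^\dagger K'(1)=0$. So the first term of (10) vanishes.

*The majorant $M$.* The first summand of (30) has range orthogonal to the ranges of the others. For $|z|=1$, equations (21) and (27) give

$$
K(z)^\dagger K(z)-I\lesssim\Big[|z^b-1|^2+\Big(\sum_{i=1}^m\frac{|z^{n_i}-1|}{\sqrt{n_i}}\Big)^2\Big]Q .
$$

Write $z=e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$. The $i$th term of the sum is at most $2\min\{1,n_i|\varphi|\}/\sqrt{n_i}$. These upper bounds grow geometrically while $n_i|\varphi|\le1$, and then decay geometrically. The square of their sum is therefore at most a constant times the sum of their squares. Also,

$$
\min\{1,n^2\varphi^2\}\lesssim\frac1n\sum_{d=1}^n|z^d-1|^2 .
$$

For $n|\varphi|\le\pi$, this follows from $|z^d-1|\ge2d|\varphi|/\pi$. Otherwise it follows from $\sum_{d=1}^n\cos d\varphi\le\pi/(2|\varphi|)<n/2$.

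Consequently, for a universal constant $C_1$, condition (9) holds for every letter with

$$
M(z)=I+C_1\Big[|z^b-1|^2+\sum_{i=1}^m\frac1{n_i^2}\sum_{d=1}^{n_i}|z^d-1|^2\Big]Q .
$$

A term $|z^d-1|^2=2-z^d-z^{-d}$ contributes $2\vartheta(d)-2\le d$ to the cost. Hence

$$
-\sum_d\vartheta(d)M_d\le-I+C_1(b+m)Q.\tag{31}
$$

*The remaining term of (10).* By (8) and summation by parts, every unit vector $v$ satisfies

$$
\sum_{j,k}w_{jk}\langle v|V^\dagger c_jc_k^\dagger V|v\rangle=\int_0^\infty\Big\|\sum_{j\ge0}\Big(\frac1{1+te^j}-\frac1{1+te^{j+1}}\Big)s_j^\dagger Vv\Big\|^2dt .
$$

The coefficients are nonnegative and sum to $1/(1+t)$. By Cauchy–Schwarz, the integral is at most

$$
\sum_{j\ge0}(w_{0j}-w_{0,j+1})\,\|s_j^\dagger V\|^2.\tag{32}
$$

The weights in (32) are nonnegative and sum to one. Those with $j\ge n$ sum to $w_{0n}=n/(e^n-1)\le e^{-n/2}$.

In the first, second, and fourth rows of the table, $\|s_j^\dagger V\|^2-1$ equals $0$, $4|\mathcal X|\Lambda\gamma$, and $|\mathcal X|$, respectively. For the third row, put $a=a_0^i+a_1^i$. Then

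$$
\|(I+a)^\dagger V\|^2\le1+2\|V^\dagger aV\|+\|a^\dagger V\|^2,\qquad V^\dagger aV=\beta_0-\beta_i+V^\dagger a_1^i\Delta .
$$

Equations (21), (27), and (28) now give $\|s_j^\dagger V\|^2-1\lesssim|\mathcal X|\nu_i\le e^{6L_i}\gamma$. Therefore (32) exceeds one by at most a constant times

$$
|\mathcal X|\Lambda\gamma e^{-b/2}+\gamma\sum_{i=1}^me^{-2L_i}+|\mathcal X|e^{-n_{m+1}/2}\lesssim\gamma .
$$

Combining this with (29) and (31) gives $\Omega_x\lesssim(b+m)Q$ for every $x$. Since $\lambda+\gamma+\mu E\le2\gamma$, we conclude that $U_{1,J}\lesssim(b+m)\gamma$. This is (17). ∎

Without an energy constraint, the estimate takes a simpler form.

**Corollary 1.** *Let $R$ and $R^{\rm na}>0$ be the unconstrained adaptive and non-adaptive reading capacities of a finite set of finite-dimensional channels. Then*

$$
R^{\rm na}\le R\le U\lesssim R^{\rm na}\big[\ln|\mathcal X|+\ln\ln(3+1/R^{\rm na})\big].
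$$

**Proof.** Apply Theorems 1 and 2 with $H=0$ and $\gamma=R^{\rm na}$. In this case $\Lambda=2\le|\mathcal X|$. ∎

### C. Reading capacity of jointly classical–quantum channels

The channels are jointly classical–quantum if $\mathcal N^x(\cdot)=\sum_y\langle y|\cdot|y\rangle\,\omega^{x,y}$ for a common orthonormal basis. Their unconstrained capacity was found by Pascual Abraldes and Winter [PW26]. A separate energy-constrained converse for this class is given in [SHW26, Proposition 2]. We show that the general programs (11) are already exact for this class when the Hamiltonian is diagonal.

Let $C_y$ be the Holevo capacity of $x\mapsto\omega^{x,y}$. By [SW01], there is a state $\sigma^y$ with $D(\omega^{x,y}\|\sigma^y)\le C_y$ for all $x$.

**Proposition 1.** *For jointly classical–quantum channels and $H=\sum_yH_y|y\rangle\langle y|$,*

$$
U=R_{H,E}=R^{\rm na}_{H,E}=\max\Big\{\sum_yr_yC_y:\ \sum_yr_yH_y\le E\Big\},
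$$

*where $r$ ranges over probability distributions.*

**Proof.** For achievability, probe a fraction $r_y$ of the cells with $|y\rangle$, and use a capacity-achieving code on each part.

For the converse, use the notation of Lemma 1 for each pair $(\omega^{x,y},\sigma^y)$. Set $V_x|y\rangle=\psi^{x,y}\otimes|y\rangle$ and $W|y\rangle=\phi^y\otimes|y\rangle$, with the last factor in the environment. Let $j(a,b)$ be an integer nearest to $\ell_{ab}/h$. On the block $y$, define

$$
c_{x,j}=\sum_{j(a,b)=j}\sqrt{p_a/q_b}\;o_{ab}\,|a\rangle\langle b| .
$$

Then $K_x(z)$ is an isometry on the unit circle, so we take $M=I$. The vectors $c_{x,j}^\dagger V_x|y\rangle$ are orthogonal for distinct pairs $(j,y)$. Hence $\Omega_x$ is diagonal. For $h\le1$, its $y$th entry is

$$
\sum_{a,b}p_a|o_{ab}|^2\big[j(a,b)h+e^{\ell_{ab}-j(a,b)h}-1\big]\le C_y+h^2/4 .
$$

Letting $h\to0$, with $J$ large enough for each $h$, gives

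$$
U\le\inf\{\lambda+\mu E:\ \mu\ge0,\ C_y\le\lambda+\mu H_y\ \ \forall y\}.
$$

Linear programming duality completes the proof. ∎

## V. Examples

Both examples consist of two isometric channels. In this case $\Gamma^x$ has rank one, and $\operatorname{Tr}_B\widehat D_{\rm op}(\Gamma^x,\Gamma^{\mathcal S})=r_xI$, where $r_x$ is the least number with $\Gamma^x\le e^{r_x}\Gamma^{\mathcal S}$.

Evaluating the constraint in (7) on a ground state gives $\lambda\ge r_x$. Each map $e^\lambda\mathcal S-\mathcal N^x$ is then $e^\lambda-1$ times a channel. By the triangle inequality, at every energy,

$$
\widehat U\ge\ln\big(1+\tfrac12\|\mathcal N^0-\mathcal N^1\|_\diamond\big).\tag{33}
$$

### A. Qubit unitary channels

Consider the unitaries $V_x=|0\rangle\langle0|+e^{ix\theta}|1\rangle\langle1|$ studied in [LP17, SHW26], with $x\in\{0,1\}$ and $0<\theta\le\pi$. Let $H=|1\rangle\langle1|$ and $0<E<1$. Choose

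$$
W=|0\rangle\langle0|\oplus|1\rangle\langle1|,\qquad c_{x,0}=(1,0),\qquad c_{x,1}=(0,e^{ix\theta}),\qquad M=I .
$$

The cost is $hH+e^{-h}I$. With $h=\ln(1/E)$, we obtain

$$
U_{h,1}\le E\ln(e/E),\qquad\text{whereas}\qquad\widehat U\ge\ln\big(1+\sin(\theta/2)\big).
$$

The probe $\sqrt{1-E}\,|0\rangle+\sqrt E\,|1\rangle$ achieves the rate $(\sin^2(\theta/2)+o(1))E\ln(1/E)$ as $E\to0$. For fixed $\theta$, a program of degree one thus has the correct order in $E$, while $\widehat U/R_{H,E}$ diverges.

### B. Channels that append a pure state

Let $H=0$ and $\mathcal N^x(\rho)=\rho\otimes|\psi_x\rangle\langle\psi_x|$, where

$$
\psi_x=\sqrt{1-s}\,|0\rangle+(-1)^x\sqrt s\,|1\rangle,\qquad s=\sin^2(\theta/2),\qquad0<\theta\le\pi/2 .
$$

Choose $W=(I\otimes\sqrt{1-s}\,|0\rangle)\oplus(I\otimes\sqrt s\,|1\rangle)$, together with $c_{x,0}=(1,0)$, $c_{x,1}=(0,(-1)^x)$, and $M=I$. The cost is $(hs+e^{-h})I$. Reading the appended states achieves the binary entropy of $s$. With $h=\ln(1/s)$, we find

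$$
s\ln(1/s)\le R\le U_{h,1}\le s\ln(e/s),\qquad\text{whereas}\qquad\widehat U\ge\ln(1+\sin\theta).
$$

As $\theta\to0$, the ratio $U_{h,1}/R$ tends to one, while $\widehat U/R\gtrsim1/(\theta\ln(1/\theta))$. So no estimate of the form (1) holds for $\widehat U$, even for two channels without an energy constraint.

## VI. Discussion

**Summary:** We gave semidefinite converse bounds on the energy-constrained reading capacity of any finite set of finite-dimensional channels. Their infimum is never larger than the Belavkin–Staszewski bound of [SHW26], and it can be smaller by an unbounded factor. At every positive energy, a program of logarithmic degree determines the capacity up to the dimension-independent factor in (1). Non-adaptive probes of repeated letters, combined with time sharing and an outer code, suffice to prove the lower bound.

**Future directions:** The universal constant produced by our proof is large, and we have not optimized it. It affects only the guarantee in Theorem 2, since the converse in Theorem 1 holds without it. We do not know whether the terms $\ln\ln(3+1/R)$ and $\ln\Lambda$ are necessary for these programs. It is also open whether some other efficiently computable quantity approximates the capacity of every pair of channels within a constant factor. Finally, [SHW26] asks whether adaptivity helps for jointly classical–quantum channels under an energy constraint. Proposition 1 shows that it does not for diagonal Hamiltonians, and we leave the general case open.

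## References

[DW19] S. Das and M. M. Wilde, Quantum reading capacity: General definition and bounds, *IEEE Trans. Inf. Theory* 65, 7566 (2019).

[ES81] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9, 586 (1981).

[FF21] K. Fang and H. Fawzi, Geometric Rényi divergence and its applications in quantum channel capacities, *Commun. Math. Phys.* 384, 1615 (2021).

[FFRS20] K. Fang, O. Fawzi, R. Renner, and D. Sutter, Chain rule for the quantum relative entropy, *Phys. Rev. Lett.* 124, 100501 (2020).

[FI08] A. Fujiwara and H. Imai, A fibre bundle over manifolds of quantum channels and its application to quantum statistics, *J. Phys. A* 41, 255304 (2008).

[HLSW26] Z. Huang, L. Lami, V. Singh, and M. M. Wilde, Efficiently computable strategies and limits for bosonic channel discrimination, arXiv:2603.19911.

[Hol98] A. S. Holevo, The capacity of the quantum channel with general signal states, *IEEE Trans. Inf. Theory* 44, 269 (1998).

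[Kos86] H. Kosaki, Relative entropy of states: A variational expression, *J. Operator Theory* 16, 335 (1986).

[KSW08] D. Kretschmann, D. Schlingemann, and R. F. Werner, The information-disturbance tradeoff and the continuity of Stinespring's representation, *IEEE Trans. Inf. Theory* 54, 1708 (2008).

[LP17] C. Lupo and S. Pirandola, Super-additivity and entanglement assistance in quantum reading, *Quantum Inf. Comput.* 17, 611 (2017).

[LR99] A. Lesniewski and M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, *J. Math. Phys.* 40, 5702 (1999).

[Pau02] V. Paulsen, *Completely Bounded Maps and Operator Algebras* (Cambridge University Press, 2002).

[Pir11] S. Pirandola, Quantum reading of a classical digital memory, *Phys. Rev. Lett.* 106, 090504 (2011).

[PLG+11] S. Pirandola, C. Lupo, V. Giovannetti, S. Mancini, and S. L. Braunstein, Quantum reading capacity, *New J. Phys.* 13, 113012 (2011).

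[PW26] V. Pascual Abraldes and A. Winter (2026), as cited in [SHW26].

[Ros68] M. Rosenblum, Vectorial Toeplitz operators and the Fejér–Riesz theorem, *J. Math. Anal. Appl.* 23, 139 (1968).

[SHW26] V. Singh, Z. Huang, and M. M. Wilde, Efficiently computable bounds on the energy-constrained quantum reading capacity, arXiv:2610.08945.

[Sio58] M. Sion, On general minimax theorems, *Pacific J. Math.* 8, 171 (1958).

[SW97] B. Schumacher and M. D. Westmoreland, Sending classical information via noisy quantum channels, *Phys. Rev. A* 56, 131 (1997).

[SW01] B. Schumacher and M. D. Westmoreland, Optimal signal ensembles, *Phys. Rev. A* 63, 022308 (2001).

[WY26] J. Wang and Y. Yang, Continuity of regularized channel Rényi divergences, arXiv:2609.28635.

[XF26] Y. Xu and K. Fang, Finite attainment and efficient computation of regularized quantum channel relative entropy, arXiv:2611.02425.

[ZJ21] S. Zhou and L. Jiang, Asymptotic theory of quantum channel estimation, *PRX Quantum* 2, 010343 (2021).

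## Appendix A: Semidefinite program for the upper bound

Fix any Stinespring isometries $V_x$ with $\dim F=\dim A\cdot\dim B$. This loses nothing. If a certificate uses other isometries $V_x'$, there are partial isometries $T_x$ between the environments with $V_x'=T_xV_x$ and $V_x=T_x^\dagger V_x'$. Replacing $c_{x,j}$ by $T_x^\dagger c_{x,j}$ preserves (9) and (10).

The variables are $\lambda\in\mathbb R$, $\mu\ge0$, an operator $\Gamma$ on $AB$, operators $M_d$ on $A$, operators $K_{x,j}:A\to B\otimes F$, and block matrices $G^x$ and $Z^x$. Here $|j|\le J$ and $|d|\le2J$. The blocks $G^x_{jk}$ act on $A$, and the blocks $Z^x_{jk}$ act on $F$. Let $\mathbf K_x$ and $\underline{\mathbf K}_x$ be the block rows with entries $K_{x,j}$ and $\underline{K_{x,j}}$, respectively.

Then $U_{h,J}$ is the infimum of $\lambda+\mu E$ subject to the following constraints for every $x$:

$$
\sum_jK_{x,j}=V_x,\qquad\sum_{k-j=d}G^x_{jk}=M_d\quad\forall d,\qquad\sum_dM_d=I,
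$$

$$
\begin{pmatrix}G^x&\mathbf K_x^\dagger\\\mathbf K_x&I\end{pmatrix}\ge0,\qquad\begin{pmatrix}Z^x&\underline{\mathbf K}_x^\dagger\\\underline{\mathbf K}_x&\Gamma\end{pmatrix}\ge0,
$$

$$
h\sum_jj\operatorname{Re}[V_x^\dagger K_{x,j}]+\sum_{j,k}w_{jk}V_x^\dagger(Z^x_{jk})^TV_x-\sum_d\vartheta(dh)M_d+(\operatorname{Tr}_B\Gamma)^T-I\le\lambda I+\mu H .
$$

A certificate gives a feasible point with the same cost. Take $K_{x,j}=c_{x,j}W$, $\Gamma=\underline W\,\underline W^\dagger$, and $Z^x_{jk}=\bar c_{x,j}c_{x,k}^T$, and take $G^x$ from the proof of Theorem 1.

Conversely, given a feasible point, put $\underline W=\Gamma^{1/2}$ and $c_{x,j}^T=\Gamma^{-1/2}\underline{K_{x,j}}$, with the inverse taken on the support. The Schur complement criterion gives

$$
K_{x,j}=c_{x,j}W,\qquad Z^x\ge[\bar c_{x,j}c_{x,k}^T]_{jk},\qquad G^x\ge\mathbf K_x^\dagger\mathbf K_x .
$$

The last inequality and the linear constraints imply (9). The real symmetric matrix $[w_{jk}]$ is positive semidefinite by (8). The inequality for $Z^x$ therefore shows that the cost (10) of this certificate is at most $\lambda I+\mu H$.
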